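# Nearly Gaussian angles are nearly independent in high dimension: A sharp threshold for parameter free clustering from noisy cosines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angle-based subspace clustering models the angles within and between clusters as Gaussian. The angles among $N$ points are dependent, which has confined the analysis to a few of them or to special data distributions. This paper shows that, in high dimension, a nearly Gaussian law for one angle forces the near independence of all of them. Suppose that the moment generating function of a within-cluster cosine is at most $1+\varepsilon$ times the Gaussian one, on a range of order $\log^2N$. Suppose also a weak form of pairwise independence, which is automatic for centred clusters whose between-cluster cosines obey the same bound. Let the cosines be observed with Gaussian noise equal to an arbitrarily small fixed fraction of their spread. If the effective dimension satisfies $r\gg N^3$ and $\varepsilon\ll N^{-2}\log^{-8}N$, the array of all cosines is close in total variation to an array of independent Gaussians. No independence or convexity is assumed for the coordinates, and both powers of $N$ are optimal. Under these conditions, for a fixed number of clusters with fixed proportions and overlapping angle histograms, exact clustering has a sharp threshold given by Bhattacharyya distances. A polynomial time algorithm reaches it without the number of clusters, initial clusters or tuning.

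## I. Introduction

*Subspace clustering* groups points according to the subspaces that contain them [2]. Many guarantees for it assume that the points are uniformly distributed on each subspace [3], [4], [5]. Menon, Gokularam and Kalyani [1] proposed a broader view, motivated by the law of random angles on a sphere [6] and by histograms of real data. They take the within-cluster and between-cluster angles to be Gaussian with different parameters. They then merge small clusters according to the Bhattacharyya distance between the two laws.

If the angles were mutually independent, this model would be a weighted stochastic block model. Sharp recovery thresholds for such models are given by Rényi and Chernoff–Hellinger divergences [7], [8], [9], [10]. However, angles are functions of shared points, and [1] assumes only pairwise independence for angles with a common point.

The joint law of all inner products is understood for particular distributions. For standard Gaussian vectors in dimension $r$, it approaches a product law in total variation when $r\gg N^3$, and this order is necessary [11], [12]. Extensions cover independent log-concave coordinates [13] and anisotropic Gaussians [14], [15]. Related results treat graphs generated from inner products of Gaussian vectors [16], and of spherical vectors or vectors with independent coordinates [17]. All of these start from a description of the vectors. The model of [1] describes only their angles.

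### A. Motivation

Dependence is costly in [1]. For groups of $\omega$ points, the analysis retains about $\omega$ of the roughly $\omega^2$ available angles. It needs pure initial clusters, gives only sufficient conditions, and leaves the law of its distance statistic open.

There is also a more basic question. A histogram describes one pair of points at a time. A cluster with a Gaussian histogram might conceal sub-clusters, or carry information in its triangles that the histogram misses. If so, the histograms would determine neither the clusters nor the difficulty of finding them.

### B. Contributions

The results below concern cosines observed with a small amount of noise, under Assumption 1, with $r\gg N^3$ and $\varepsilon\ll N^{-2}$ up to logarithms.

1. Theorem 1 shows that the one-dimensional laws of the cosines determine their joint law, up to a vanishing error in total variation. The bound does not depend on the ambient dimension or the number of clusters. To our knowledge, it is the first result of this kind whose hypotheses concern a single inner product and the covariance, with no model for the coordinates.
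2. Theorem 2 shows that neither power of $N$ can be improved.
3. Corollary 1 gives the limiting null law of the statistic of [1], computed from all cosines of groups chosen in advance.
4. Theorem 3 gives the sharp threshold for exact clustering, for a fixed number of clusters with fixed proportions and overlapping histograms. Both directions hold for *each* admissible data distribution. The threshold is reached without parameters or initial clusters.

The proofs borrow several ideas. The extremality of spherical inner product moments goes back to Welch [18] and Sidel'nikov [19]. Mehler's formula, the Bargmann transform and complex hypercontractivity are standard [20]. The row-by-row entropy bound follows Liu and Rácz [16]. Spectral initialization followed by reassignment is the usual scheme for block models [9], [10]. The main new step is the passage from one scalar moment bound to control of the entire row likelihood (Lemmas 2–4).

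### C. Organization of the paper

Section II gives the definitions and Section III the algorithm. Section IV contains the assumptions and main results. Section V gives examples and Section VI discusses scope. The longer proofs are in the appendices.

## II. Overview and Essential Definitions

Let $\mu_1,\dots,\mu_L$ be distributions on $\mathbb R^n$ with finite fourth moments, means $m_a$ and covariances $\Sigma_a$. Given labels $z=(z_1,\dots,z_N)$, the points $x_i\sim\mu_{z_i}$ are independent. For unit vectors, $\langle x_i,x_j\rangle$ is the cosine of the angle between them. We use the word *cosine* throughout, although no proof needs unit norms.

**Definition 1 (Cosine laws).** For independent $X\sim\mu_a$ and $X'\sim\mu_b$, let $Z_{ab}=\langle X,X'\rangle$, with mean $\nu_{ab}$ and variance $v_{ab}$. Put $\sigma^2=\max_a v_{aa}$, assumed positive.

**Definition 2 (Observations).** At precision $\eta\in(0,1]$, the observed cosines are
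$$Y_{ij}=Y_{ji}=\langle x_i,x_j\rangle+\eta\sigma e_{ij},\qquad i<j,$$
where the $e_{ij}$ are independent standard Gaussians. Let $P_z$ be the law of $Y$. Let $Q_z$ be the law of an array with *independent* entries $Y_{ij}\sim p_{z_iz_j}$, where
$$p_{ab}=\mathcal N(\nu_{ab},\,v_{ab}+\eta^2\sigma^2).$$

Some noise is needed to compare $P_z$ with $Q_z$, since the $\mu_a$ may be discrete.

**Definition 3 (Separation).** The Bhattacharyya distance is $D_B(p,p')=-\log\int\sqrt{pp'}$. For cluster proportions $\pi_1,\dots,\pi_L$, put
$$\Delta=\min_{a\ne b}\sum_{c}\pi_c\,D_B(p_{ac},p_{bc}),$$
with $\Delta=\infty$ if $L=1$.

The reason one cosine controls all the others is that $e^{s\langle x,y\rangle}$ is a positive semidefinite kernel for $s\ge0$. In high dimension, the Gaussian value is therefore essentially the *smallest* value that the moment generating function of a within-cluster cosine can take. Any further structure adds a sum of squares, with no cancellation. A nearly Gaussian value makes all these squares small at once.

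**Other Notations:** $\|\cdot\|$ is the Euclidean norm for vectors and tensors, and the operator norm for matrices. $\|\cdot\|_F$ is the Hilbert–Schmidt norm. $K\preceq K'$ means that $K'-K$ is positive semidefinite (PSD). $\mathrm{TV}$ is total variation distance, and $\mathrm{Hel}^2(p,p')=1-\int\sqrt{pp'}$. The letter $C$ denotes an absolute constant that may change between lines. "With high probability" means with probability tending to one.

## III. Algorithm

The only input is $Y$. Put $\ell=(\log N)^{1/8}$. Let $\mathcal A$ be the first $\lceil N/\ell^4\rceil$ indices and $\mathcal A'$ the rest.

### A. Initial clustering and the number of clusters

1. Shift and scale $Y$ so that the entries with both indices in $\mathcal A$ have sample mean 0 and sample variance 1.
2. Form the matrix $M$ with rows $(Y_{ij},Y_{ij}^2)_{j\in\mathcal A}$, $i\in\mathcal A'$. Let $\hat M$ be its truncated singular value decomposition of rank $\lceil\sqrt\ell\,\rceil$.
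3. While some remaining row of $\hat M$ has at least $N/\ell$ remaining rows within distance $2\ell$, remove as one group all remaining rows within distance $4\ell$ of it. Call the groups $I_1,\dots,I_{\hat L}$.

### B. Reassignment

Given groups $I_1,\dots,I_{\hat L}$, let $\hat p_{i,c}$ be the Gaussian with the empirical mean and variance of $\{Y_{ij}:j\in I_c\setminus\{i\}\}$. Let $\bar p_{a,c}$ be the Gaussian whose mean and variance are the medians of those of $\hat p_{i,c}$ over $i\in I_a$. The score of point $i$ for group $a$ is
$$\sum_c|I_c|\,D_B(\hat p_{i,c},\bar p_{a,c}).\tag{1}$$

4. Assign every $i\in\mathcal A'$ to its group of smallest score.
5. Recompute (1) with these new groups. Assign all $N$ points in the same way and output the result.

## IV. Theoretical Analysis

### A. The assumptions and why they are natural

**Assumption 1** (with parameters $\varepsilon,r,S$). For all $a,b$:

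- **(G)** *Gaussian bound within clusters.* For $0\le s\le S$,
$$\mathbb E\,e^{s(Z_{aa}-\nu_{aa})/\sigma}\le(1+\varepsilon)\,e^{s^2v_{aa}/(2\sigma^2)}.$$
- **(D)** *Effective dimension.* $\|\Sigma_a\|\le\sigma/\sqrt r$.
- **(P)** *Weak pairwise independence.* $\operatorname{Var}(\mathbb E[Z_{ab}\mid X])\le\varepsilon\sigma^2$ and $\operatorname{Var}(\operatorname{Var}(Z_{ab}\mid X))\le\varepsilon\sigma^4$.

Condition (G) is a one-sided quantitative form, for cosines, of the Gaussian hypothesis in [1]. In (D), the uniform law on the unit sphere of an $r$-dimensional subspace gives equality.

The pairwise independence assumed in [1] gives (P) with $\varepsilon=0$. Indeed, $\operatorname{Var}(\mathbb E[f(Z_{ab})\mid X])$ is the covariance of $f$ evaluated at two cosines sharing $X$. For centred clusters, (P) can instead be deduced from the histograms.

**Lemma 1.** *Suppose that all $m_a=0$ and that (D) holds with $r\ge4$. Suppose that $\mathbb Ee^{Z_{ab}/\sigma}\le(1+\varepsilon)e^{v_{ab}/(2\sigma^2)}$ for all $a,b$. Then (P) holds with $36(\varepsilon+1/r)$ in place of $\varepsilon$.*

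*Proof.* See Appendix A. ∎

### B. Joint behaviour of the angles

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $N\ge3$, $\eta\in(0,1]$ and $S=C_0\eta^{-8}\log^2N$. Under Assumption 1, for every labelling $z$,*
$$\mathrm{TV}(P_z,Q_z)^2\le\frac C{\eta^8}\left[\frac{N^3}r+N^2S^4\Big(\varepsilon+\frac1r\Big)+\frac1{N^2}\right].\tag{2}$$
*For fixed $\eta$, this tends to zero as $N\to\infty$ if $N^3/r\to0$ and $N^2\varepsilon\log^8N\to0$.*

*Proof.* See Appendix B. ∎

For a single centred cluster, Lemma 1 shows that (G) and (D) alone suffice.

**Theorem 2.** *Fix $\eta$, let $L=1$ and $N\to\infty$, and take $S$ as above. In each of the following cases there are distributions satisfying Assumption 1 for which $\mathrm{TV}(P_z,Q_z)\to1$:*

*a) $\varepsilon=0$, with any integers $r\ge2$ such that $N^3/r\to\infty$;*

*b) $\varepsilon=O(N^{-2}\log^{18}N)$, with $r$ arbitrarily large.*

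*Proof.* See Appendix C. ∎

### C. Behaviour of the scores and the clustering threshold

The statistic $d_{kl}$ of [1] is the Bhattacharyya distance between two fitted Gaussians. One is fitted within a group $I_k$, and the other between $I_k$ and $I_l$. We compute it from all $t_w=\binom{|I_k|}2$ and $t_b=|I_k||I_l|$ observed cosines.

**Corollary 1.** *Let $I_k,I_l$ be disjoint nonempty groups from one cluster, chosen independently of the data, with $|I_k|\to\infty$. Suppose that Assumption 1 holds and the bound (2) tends to zero for $N=|I_k|+|I_l|$. Then*
$$\frac{8\,t_wt_b}{t_w+t_b}\,d_{kl}\ \longrightarrow\ \chi^2_2\quad\text{in distribution.}$$

*Proof.* By Theorem 1, we may take the two samples to be independent Gaussian samples with a common mean and variance $V$. Put $\kappa=1/t_w+1/t_b$. Let $x$ be the difference of sample means and $y$ the logarithm of the ratio of sample variances. Then $x/\sqrt{\kappa V}$ and $y/\sqrt{2\kappa}$ are independent and asymptotically standard Gaussian. The Gaussian formula for $D_B$ gives $d_{kl}=(1+o_P(1))\,(x^2/(8V)+y^2/16)$. ∎

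For two groups of size $\omega$, the null scale is thus $\omega^{-2}$. The threshold derived in [1] has order $\omega^{-1/2}$.

**Theorem 3.** *Fix $L$ and $\pi_1,\dots,\pi_L>0$, and draw the labels independently with these probabilities. All other quantities may depend on $N\to\infty$. Suppose that Assumption 1 holds and that the bound (2) tends to zero. Suppose also that, for a constant $C_1$ and all $a,b,c,d$,*
$$|\nu_{ab}-\nu_{cd}|\le C_1\sigma,\qquad v_{ab}+\eta^2\sigma^2\ge\sigma^2/C_1.\tag{3}$$

*a) If $\liminf N\Delta/\log N>1$, the algorithm of Section III returns $\hat L=L$ and the true partition with high probability.*

*b) If $\limsup N\Delta/\log N<1$, every procedure based on $Y$ fails to return the true partition with high probability, even if it knows $L$, the $\pi_a$ and the $\mu_a$.*

*Proof.* Theorem 1 is uniform in $z$, so it suffices to prove both parts when $Y\sim Q_z$. Implied constants may depend on $L$, $\pi$ and $C_1$.

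*Part a).* Choose $\kappa>0$ with $N\Delta\ge(1+4\kappa)\log N$ for large $N$. Condition on the labels and on the entries inside $\mathcal A$. With high probability, the label frequencies in $\mathcal A$ and $\mathcal A'$ are $\pi_a+o(1)$. By (3) and (5), Step 1 then places all $p_{ab}$ in a fixed compact set of nondegenerate Gaussians. It does not change $D_B$.

Identify a Gaussian with the vector $\theta$ of its first two moments. On compact sets, $D_B(\theta,\theta')\asymp\|\theta-\theta'\|^2$. If $\theta,\theta'$ are within $o(1)$ of a Gaussian under which $(Y,Y^2)$ has covariance $\Xi$, Taylor expansion gives
$$8D_B(\theta,\theta')=(1+o(1))\,(\theta-\theta')^T\Xi^{-1}(\theta-\theta').\tag{4}$$

The matrix $\mathbb EM$ has one distinct row for each cluster. Their squared distances are at least a constant times $|\mathcal A|\Delta$, hence a constant times $\ell^4$. A matrix of size at most $N\times N$ with independent centred entries and bounded fourth moments has expected norm $O(\sqrt N)$ [21]. Applying this to the linear and quadratic blocks gives $\|M-\mathbb EM\|=O_P(\sqrt N)$. Once $\sqrt\ell\ge L$,
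$$\|\hat M-\mathbb EM\|_F^2\le8\lceil\sqrt\ell\,\rceil\,\|M-\mathbb EM\|^2=O_P(N\sqrt\ell).$$

Call a row of $\hat M$ good if it is within $\ell$ of the corresponding row of $\mathbb EM$. With high probability, all but $o(N/\ell)$ rows are good. A centre chosen in Step 3 is then within $2\ell$ of a remaining good row. Its group therefore contains all good rows of one cluster and no other good row. The loop continues exactly as long as good rows remain. Hence $\hat L=L$, and after renumbering, $I_a$ differs from cluster $a$ in $o(N)$ points.

These groups are independent of the entries inside $\mathcal A'$, so we condition on them. Let $\theta_a$, $\hat\theta_i$ and $\bar\theta_a$ in $\mathbb R^{2L}$ list the moments of $(p_{ac})_c$, $(\hat p_{i,c})_c$ and $(\bar p_{a,c})_c$. Define
$$\|x\|_a^2=\sum_cN\pi_c\,x_c^T\Xi_{ac}^{-1}x_c,$$
where $\Xi_{ac}$ corresponds to $p_{ac}$.

If $z_i=a$, then $\mathbb E\hat\theta_i=\theta_a^*+O(1/N)$, where $\theta^*_{ac}=\sum_ef_{ce}\theta_{ae}$ and $f_{ce}$ is the fraction of $I_c$ with label $e$. The matrix $f$ tends to the identity. By (4), for $a\ne b$,
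$$\|\theta_a^*-\theta_b^*\|_a^2\ge8(1+3\kappa)\log N.$$

Each block of $\hat\theta_i$ is an average of independent sub-exponential vectors. The blocks are independent, with covariances $(1+o(1))\Xi_{ac}/(N\pi_c)$. Chernoff's bound over a fixed fine net of directions gives
$$\mathbb P\big(\|\hat\theta_i-\theta_a^*\|_a^2>2(1+\kappa)\log N\big)=O(N^{-1-\kappa/2}).$$
With high probability, no point has such a deviation. By Markov's inequality, all but $o(N)$ points have deviation at most $\ell$. The medians therefore satisfy $\|\bar\theta_a-\theta_a^*\|_a=O(\ell)=o(\sqrt{\log N})$.

For $z_i=a\ne b$, the triangle inequality now gives
$$\|\hat\theta_i-\bar\theta_a\|_a^2\le(2+2\kappa+o(1))\log N,\qquad\|\hat\theta_i-\bar\theta_b\|_a^2\ge(2+6\kappa)\log N.$$
If the second quantity is at most $\log^2N$, then (4) shows that $a$ has the smaller score. Otherwise the score of $b$ is at least of order $\log^2N$, with the same conclusion. So Step 4 is exact on $\mathcal A'$.

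On this event, Step 5 coincides with the computation using the true clusters of $\mathcal A'$. Those are fixed given the labels, so the same argument applies to all $N$ points.

*Part b).* Choose $\kappa>0$ with $N\Delta\le(1-3\kappa)\log N$, and let $a,b$ attain the minimum in $\Delta$. After standardization, the parameters of $p_{ac}$ and $p_{bc}$ differ by $O(h)$, where $h=\sqrt{\log N/N}$. Let $J$ be the first $\lceil N^{1-\kappa}\rceil$ indices. Condition on the labels outside $J$, whose frequencies we may take to be $\pi_c+o(1)$.

For $i\in J$, let $P_a,P_b$ be the laws of $(Y_{ij})_{j\notin J}$ under $z_i=a$ and $z_i=b$. Put $\Lambda=\log(P_a/P_b)$, and let $P_*$ be the probability law proportional to $\sqrt{P_aP_b}$.

Under $P_*$, the entries are independent Gaussians with the midpoint natural parameters. Each term of $\Lambda$ has variance $O(h^2)$. Its mean is $O(h^3)$, by the midpoint rule applied to the log-partition function. Thus $\mathbb E_*|\Lambda|=O(\sqrt{\log N})$, and Jensen's inequality gives
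$$\int\min(P_a,P_b)=e^{-D_B(P_a,P_b)}\,\mathbb E_*e^{-|\Lambda|/2}\ge N^{-1+3\kappa-o(1)}.$$

Consider the event that $z_i\in\{a,b\}$ and that exchanging this label does not decrease the likelihood of $(Y_{ij})_{j\notin J}$. Its probability is at least $\min(\pi_a,\pi_b)$ times the last integral. These events are independent over $i\in J$, so at least $N^\kappa$ occur with high probability.

The entries inside $J$ change each such log-likelihood ratio by at most 1, simultaneously with high probability. This follows from Bernstein's inequality, since $|J|h^2=O(N^{-\kappa}\log N)$.

Hence at least $N^\kappa$ labellings have posterior probability at least a constant times that of the true one. The true labelling therefore has posterior probability $O(N^{-\kappa})$ with high probability. A partition corresponds to at most $L!$ labellings, so every procedure succeeds with probability $o(1)$. ∎

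**Remark 1 (Exact cosines).** Part a) also holds for exact cosines, with $\Delta$ and (3) evaluated at $\eta=0$. For this, assume $S=\log^4N$ in Assumption 1, $N^3\log N/r\to0$ and $N^2\varepsilon\log^{13}N\to0$.

Let $\hat s$ be the sample standard deviation of all cosines. Before Step 1, add Gaussian noise whose standard deviation is the power of two in $[\hat s/\ell,2\hat s/\ell)$. Theorem 1 with $\eta=1/\ell$ shows that $\hat s\asymp\sigma$ with high probability. The noise level then lies in a deterministic set of boundedly many values. Each has $\eta\asymp1/\ell$ and changes $\Delta$ by a factor $1+o(1)$. A union bound over these values proves the claim.

### D. A note on complexity

Computing the cosines takes $O(N^2n)$ operations. Steps 2 and 3 take $O(N^3)$, and each reassignment takes $O(N^2)$.

## V. Examples

**1) Arbitrary subspaces.** Let $\mu_a$ be uniform on the unit sphere of a subspace of dimension $r_a$, with projection $\Pi_a$. Put $r=\min_ar_a$. Then $\sigma^2=1/r$ and (D) holds. Condition (G) holds with $\varepsilon=0$, because the even moments of a spherical coordinate are at most those of a Gaussian with the same variance. Since $\operatorname{Var}(X^T\Pi_bX)\le2/r_a$, (P) holds with $\varepsilon=2/r$.

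Take two equally likely $r$-dimensional subspaces, with $r\gg N^3$ and $\eta$ fixed. Put $\kappa=1-\operatorname{tr}(\Pi_1\Pi_2)/r$. Then $\Delta\sim\kappa^2/(16(1+\eta^2)^2)$ as $\kappa\to0$. Theorem 3 places the exact clustering threshold at
$$\kappa=4(1+\eta^2)\sqrt{\frac{\log N}N}.$$
For comparison, [5] bounds the fraction of errors of a spectral method in this model, over a wider range of $N$, but does not give an exact recovery threshold.

**2) Strictly sub-Gaussian vectors.** Let $X$ be centred with $\mathbb Ee^{\theta^TX}\le e^{\theta^T\Sigma\theta/2}$ for all $\theta$, where $\Sigma$ is its covariance. Its coordinates may be dependent or discrete. Put $r=\|\Sigma\|_F^2/\|\Sigma\|^2$ and scale so that $\sigma=1$. Replacing the two vectors in turn by Gaussians gives
$$\mathbb Ee^{s\langle X,X'\rangle}\le\det(I-s^2\Sigma^2)^{-1/2}\le e^{s^2/2+s^4/(2r)}\qquad(s^2\le r/2).$$
So (G) holds with $\varepsilon=S^4/r$ whenever $S^4\le r$. By Lemma 1 and Theorem 1, at fixed precision the cosines are asymptotically independent Gaussians whenever $r\gg N^3$.

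## VI. Utility and Limits of the Results

Within its range, Theorem 1 transfers every high-probability statement about Gaussian block models to the data. In particular, no procedure based on $Y$ can detect sub-clusters inside a cluster that satisfies Assumption 1.

The condition $r\gg N^3$ is restrictive, but Theorem 2 shows that independence can fail without it. For a larger dataset, Theorem 1 still applies to any sufficiently small subset chosen in advance, as in Corollary 1.

Condition (G) concerns population tails and cannot be certified from a sample histogram. The converse in Theorem 3 concerns noisy cosines only. The algorithm is asymptotic in design and has not been tested numerically. No claim is made here about the greedy merging procedure of [1].

## VII. Conclusions

In sufficiently high effective dimension, a nearly Gaussian cosine law upgrades weak pairwise independence to mutual independence of the noisy cosines. For centred clusters, the cosine laws supply the pairwise condition as well. For a fixed number of clusters with fixed proportions and overlapping histograms, the Bhattacharyya distances then give the exact limit of clustering, and a parameter free method reaches it. A natural next question is whether a comparison with the Gram matrix of Gaussian vectors persists when $N^3\gg r$.

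## Appendix A: Proof of Lemma 1

Scale so that $\sigma=1$. Then $v_{ab}=\operatorname{tr}\Sigma_a\Sigma_b\le1$. The form $[\alpha,\beta]=\iint e^{\langle x,y\rangle}d\alpha\,d\beta$ is PSD on the span of the positive measures for which it is finite. This follows from the power series, first for bounded supports and then by truncation.

Let $\gamma_a=\mathcal N(0,\Sigma_a)$. Then
$$[\gamma_a,\gamma_b]=\det(I-\Sigma_a\Sigma_b)^{-1/2}\le e^{v_{ab}/2}(1+1/r).$$
For $X\sim\mu_a$, define $j_{ab}$ by
$$[\mu_a,\gamma_b]=\mathbb Ee^{X^T\Sigma_bX/2}=e^{v_{ab}/2}(1+j_{ab}).$$
Since $e^t-1-t\ge t^2/3$ for $t\ge-1$, we have $j_{ab}\ge\operatorname{Var}(X^T\Sigma_bX)/12$. The hypothesis gives
$$[\mu_a-\gamma_a,\mu_b-\gamma_b]\le e^{v_{ab}/2}(\varepsilon+1/r-j_{ab}-j_{ba}).$$

For $a=b$, the left side lies in $[0,\sqrt e(\varepsilon+1/r)]$. By Cauchy–Schwarz, it is at least $-\sqrt e(\varepsilon+1/r)$ for all $a,b$. Hence $j_{ab}\le3(\varepsilon+1/r)$. Finally, $\mathbb E[Z_{ab}\mid X]=0$ and $\operatorname{Var}(Z_{ab}\mid X)=X^T\Sigma_bX$. ∎

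## Appendix B: Proof of Theorem 1

### Preliminaries

Scale the vectors so that $\sigma=1$. Put
$$\lambda=r^{-1/2},\quad\delta=S^4(\varepsilon+1/r)+N^{-4},\quad R=\frac{4\log N}\eta,\quad\tau=\frac{64\log N}{\eta^3}.$$
Choose $C_0$ so that $S\ge48\,(2(\tau+1)/\eta)^2$. We may assume $N^2\delta\le c_0\eta^2$ and $N^3/r\le c_0\eta^8$ for a small absolute constant $c_0$, since otherwise (2) is trivial.

From now on, $\mu_a$ denotes the law of the centred vector $\xi=X-m_a$, which lies in the range of $\Sigma_a$. Put $u_{ab}=\operatorname{tr}\Sigma_a\Sigma_b$ and $q_b(x)=x^T\Sigma_bx$. For $\xi\sim\mu_a$,
$$0\le u_{ab}\le1,\quad0\le v_{ab}-u_{ab}\le2\varepsilon,\quad\mathbb Eq_b(\xi)=u_{ab},\quad\operatorname{Var}q_b(\xi)\le10\varepsilon.\tag{5}$$
Indeed, $v_{ab}=u_{ab}+q_a(m_b)+q_b(m_a)$, and (P) gives $q_a(m_b)\le\varepsilon$. Also, up to a constant, $q_b(\xi)$ equals $\operatorname{Var}(Z_{ab}\mid X)-2m_a^T\Sigma_b\xi$, and $\operatorname{Var}(m_a^T\Sigma_b\xi)\le\lambda^2q_b(m_a)\le\varepsilon$.

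Define symmetric tensors $H_k^a(x)$ by
$$e^{\theta^Tx-\theta^T\Sigma_a\theta/2}=\sum_k\langle H_k^a(x),\theta^{\otimes k}\rangle/k!.$$
Mehler's formula for the Hermite polynomials states that, for complex $|\rho|<1$,
$$\sum_k\frac{\rho^k}{k!}\mathrm{He}_k(s)\mathrm{He}_k(s')=(1-\rho^2)^{-1/2}\exp\frac{2\rho ss'-\rho^2(s^2+s'^2)}{2(1-\rho^2)}.\tag{6}$$

Let $U$ be a standard circular complex Gaussian vector. For an entire function $f(\theta)=\sum_k\langle F_k,\theta^{\otimes k}\rangle/k!$ with symmetric $F_k$, put
$$\|f\|_s^2=\mathbb E|f(\sqrt sU)|^2=\sum_ks^k\|F_k\|^2/k!.$$
The $k$th tensor of $f^2$ is $\sum_j\binom kj\operatorname{Sym}(F_j\otimes F_{k-j})$. By Cauchy–Schwarz, its squared norm is at most $2^k\sum_j\binom kj\|F_j\|^2\|F_{k-j}\|^2$. Therefore
$$\|f^2\|_s\le\|f\|_{2s}^2.\tag{7}$$

For a kernel $K$, write $K[f,g]=\iint f(x)K(x,y)g(y)\,d\mu_a(x)\,d\mu_a(y)$, with $a$ clear from context.

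### One scalar bound controls all Hermite coefficients

**Lemma 2.** *For each $a$ there is a set $\mathcal T_a$ with $\mu_a(\mathcal T_a^c)\le C\delta$ such that, for every bounded measurable $\mathcal T\subseteq\mathcal T_a$, the function*
$$f_{\mathcal T}(\theta)=\mathbb E\big[1_{\mathcal T}(\xi)\,e^{\theta^T\xi-\theta^T\Sigma_a\theta/2}\big]-1$$
*satisfies $\|f_{\mathcal T}\|_{S/2}^2\le C(\delta+\mu_a(\mathcal T^c))$.*

*Proof.* Let $\lambda_i$ be the positive eigenvalues of $\Sigma_a$, and put $s_i=x_i/\sqrt{\lambda_i}$ in its eigenbasis. Choose $\rho_i\in(0,1)$ with $\rho_i/(1-\rho_i^2)=S\lambda_i$. Since $S\lambda$ is small, $S\lambda_i/2\le\rho_i\le S\lambda_i$. Let $\mathcal M(x,y)$ be the product of the kernels (6) with parameters $\rho_i$. Then $\mathcal M-1$ is PSD.

By (6),
$$\Gamma(x,y):=e^{S(\langle x,y\rangle+\langle m_a,x+y\rangle)-S^2v_{aa}/2}=h(x)h(y)\mathcal M(x,y),$$
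where
$$\log h(x)=S\langle m_a,x\rangle-\frac{S^2v_{aa}}4+\sum_i\left[\frac{\log(1-\rho_i^2)}4+\frac{\rho_i^2s_i^2}{2(1-\rho_i^2)}\right].$$
We have $\log(1-t)\ge-t/(1-t)$ and $\rho_i^2/(1-\rho_i^2)\ge S^2\lambda_i^2(1-S^2\lambda^2)$. Together with (5), these give $\mathbb E\log h\ge-\delta$.

The kernel $\Gamma^\circ=\Gamma-h\otimes h$ is PSD, and (G) says that $\Gamma[1,1]\le1+\varepsilon$. Restricting first to bounded sets, we obtain $(\mathbb Eh)^2\le1+\varepsilon$. Jensen's inequality gives $\mathbb Eh\ge e^{-\delta}$. With $\Upsilon(h)=h-1-\log h\ge0$, it follows that
$$\Gamma^\circ[1,1]\le3\delta,\qquad\mathbb E\Upsilon(h)\le2\delta.$$

Take $\mathcal T_a=\{h\ge1/2\}$. Its complement has measure at most $C\delta$. Put $g=1_{\mathcal T}/h-1$, so that $|g|\le1$, and put $\delta'=\delta+\mu_a(\mathcal T^c)$. We have $(1-h)^2/h\le C\Upsilon(h)$ for $h\ge1/2$, and $h\le C(1+\Upsilon(h))$ always. Hence $\mathbb E[g^2h]\le C\delta'$.

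Now use that $\Gamma$ is also *pointwise* nonnegative. Let $J=\Gamma[g^2,1]$. Then $\Gamma^\circ[g^2,g^2]\le\Gamma[g^2,g^2]\le J$. Cauchy–Schwarz for $\Gamma^\circ$ gives
$$J=\mathbb E[g^2h]\,\mathbb Eh+\Gamma^\circ[g^2,1]\le C\delta'+\sqrt{3\delta J}.$$
Thus $J\le C\delta'$. Since $2g(x)g(y)\le g(x)^2+g(y)^2$, we also have $\Gamma^\circ[g,g]\le\Gamma[g,g]\le J$. Therefore
$$(\mathcal M-1)[1_{\mathcal T},1_{\mathcal T}]=\Gamma^\circ[1+g,1+g]\le6\delta+2J\le C\delta'.$$

In multi-index notation, the left side equals
$$\sum_{\alpha\ne0}\frac{\rho^\alpha}{\alpha!}\big(\mathbb E[1_{\mathcal T}\mathrm{He}_\alpha(s)]\big)^2\ \ge\ \sum_{k\ge1}\frac{(S/2)^k}{k!}\big\|\mathbb E[1_{\mathcal T}H_k^a]\big\|^2.$$
The remaining, constant term of $f_{\mathcal T}$ is $-\mu_a(\mathcal T^c)$. ∎

### Second moments of the Hermite features

Call $\mathcal T\subseteq\mathcal T_a$ *admissible* if it is bounded and $\mu_a(\mathcal T^c)\le C\delta$. For a positive definite matrix $B$, define a vector in the Hilbert space $\bigoplus_{k\ge0}\operatorname{Sym}^k(\mathbb R^n)$ by
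$$\Psi(x)=\bigoplus_k(B^{1/2})^{\otimes k}H_k^a(x)/\sqrt{k!}.$$

**Lemma 3.** *Let $\mathcal T$ be admissible, $48\|B\|^2\le S$ and $\tilde\Sigma=B^{1/2}\Sigma_aB^{1/2}$. Write*
$$\mathcal C:=\mathbb E[1_{\mathcal T}\Psi\Psi^T]=\bigoplus_k\tilde\Sigma^{\otimes k}+\mathcal D.$$
*Then $\|\mathcal D\|_F^2\le C\delta\,e^{\operatorname{tr}\tilde\Sigma^2}$ and $\|\mathcal C\|_F^2\le C\,e^{\operatorname{tr}\tilde\Sigma^2}$.*

*Proof.* We have $\|\tilde\Sigma\|\le1/2$ and $\operatorname{tr}\tilde\Sigma^4\le\|B\|^4\lambda^2\le1$. Hence
$$\Big\|\bigoplus_k\tilde\Sigma^{\otimes k}\Big\|_F^2=\det(I-\tilde\Sigma^2)^{-1}\le Ce^{\operatorname{tr}\tilde\Sigma^2}.$$
It suffices to bound $\mathcal D$.

The map $(t_k)\mapsto\sum_k\langle t_k,U^{\otimes k}\rangle/\sqrt{k!}$ is an isometry into $L^2$. It sends $\Psi(x)$ to $\exp(U^TB^{1/2}x-U^T\tilde\Sigma U/2)$. Applying it to both factors, with independent $U,U'$, gives
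$$\|\mathcal D\|_F^2=\mathbb E\big|e^{U^T\tilde\Sigma U'}f_{\mathcal T}(B^{1/2}(U+U'))\big|^2.$$

The vectors $U_\pm=(U\pm U')/\sqrt2$ are independent and standard, and $2U^T\tilde\Sigma U'=U_+^T\tilde\Sigma U_+-U_-^T\tilde\Sigma U_-$. Absorbing the exponential into the Gaussian densities yields
$$\|\mathcal D\|_F^2=\det(I-\tilde\Sigma^2)^{-1}\,\mathbb E|f_{\mathcal T}(\Theta)|^2.$$
Here $\operatorname{Re}\Theta$ and $\operatorname{Im}\Theta$ are independent centred Gaussians with covariances $G_+$ and $G_-$, where $G_\pm=B^{1/2}(I\mp\tilde\Sigma)^{-1}B^{1/2}$. These satisfy $G_-\preceq(S/8)I$ and $\|G_+-G_-\|_F\le3\|B\|^2\le S/16$.

Add to $\Theta$ an independent circular Gaussian whose real and imaginary parts each have covariance $(S/8)I-G_-$. By the mean value property and Jensen's inequality, this cannot decrease $\mathbb E|f_{\mathcal T}|^2$.

The density of the new vector relative to $\sqrt{S/4}\,U$ has second moment $\det(I-K^2)^{-1/2}$, where $K=8(G_+-G_-)/S$. This is at most 2, since $\|K\|_F\le1/2$. Cauchy–Schwarz, (7) and Lemma 2 now give
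$$\mathbb E|f_{\mathcal T}(\Theta)|^2\le\sqrt2\,\|f_{\mathcal T}^2\|_{S/4}\le\sqrt2\,\|f_{\mathcal T}\|_{S/2}^2\le C\delta.\qquad∎$$

### The likelihood kernel of one cosine

Let $\mathcal T_{ab}$ be the intersection of $\{x\in\mathcal T_a:|q_b(x)-u_{ab}|\le\eta^2/16\}$ with a sufficiently large ball. It is admissible by (5) and Chebyshev's inequality.

Fix $a,b$ and abbreviate
$$u=u_{ab},\quad V=v_{ab}+\eta^2,\quad\zeta=\langle x,y\rangle,\quad q=q_b(x)+q_a(y)-u.$$
On $\mathcal T_{ab}\times\mathcal T_{ba}$ we have $|q-u|\le\eta^2/8$.

Given centred points $x,y$, the true law of their observed cosine is
$$p_{x,y}=\mathcal N(\nu_{ab}+\langle m_b,x\rangle+\langle m_a,y\rangle+\zeta,\ \eta^2).$$
Define a modified law by
$$\tilde p_{x,y}=\begin{cases}\mathcal N(\nu_{ab}+\zeta,\ V-q),&x\in\mathcal T_{ab},\ y\in\mathcal T_{ba},\ |\zeta|\le R,\\ p_{ab},&\text{otherwise.}\end{cases}$$
Since $0<V-q<2V$ in the first case, the density $g_{x,y}=d\tilde p_{x,y}/dp_{ab}$ is square integrable. Put
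$$K_{ab}(x,x')=\mathbb E_{y\sim\mu_b}\int(g_{x,y}-1)(g_{x',y}-1)\,dp_{ab},\qquad W_w^{ab}(x,y)=\sum_k\frac{w^k}{k!}\langle H_k^a(x),H_k^b(y)\rangle.$$
Finally, let $\alpha=4/(\eta\tau)^2\le1/2$ and $\beta=4\lambda\tau^2/\eta^2\le\sqrt\delta$.

**Lemma 4.** *a) For independent $x\sim\mu_a$ and $y\sim\mu_b$, $\ \mathbb E\,\mathrm{Hel}^2(p_{x,y},\tilde p_{x,y})\le C\delta$.*

*b) There is a PSD kernel $\Omega_{ab}$ such that, on $\mathcal T_{ab}$,*
$$0\preceq K_{ab}\preceq\alpha(W_\beta^{aa}-1)+\Omega_{ab},\qquad\int_{\mathcal T_{ab}}\Omega_{ab}(x,x)\,d\mu_a\le C\delta/\eta^2.$$

*Proof.* Write $\mathbb E'$ for integration over $\mathcal T_{ab}\times\mathcal T_{ba}$ against $\mu_a\otimes\mu_b$. For $w\in\mathbb C$, put $t=|w|$ and $\phi_w=e^{w\zeta-w^2q/2}$.

*Step 1: pointwise approximation.* Let $\sigma_i\le\lambda$ be the singular values of $\Sigma_a^{1/2}\Sigma_b^{1/2}$. Write $x=\Sigma_a^{1/2}s$ and $y=\Sigma_b^{1/2}s'$, with $s,s'$ expressed in the singular bases. Then
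$$\zeta=\sum\sigma_is_is_i',\quad q_b(x)=\sum\sigma_i^2s_i^2,\quad q_a(y)=\sum\sigma_i^2s_i'^2,\quad u=\sum\sigma_i^2.$$
Moreover, $W_w^{ab}$ is the product of the kernels (6) with parameters $w\sigma_i$. For $t\le\tau+1$, expand its logarithm to second order in $w$. The remainder is at most $Ct^3\lambda\sum\sigma_i^2(1+s_i^2+s_i'^2)$. So, on $\mathcal T_{ab}\times\mathcal T_{ba}$,
$$W_w^{ab}=\phi_w\,e^{O(t^3\lambda)},\qquad t^3\lambda\le\sqrt\delta.\tag{8}$$

*Step 2: balancing the two clusters.* Put $\kappa=\eta^2/4$, $F=\Sigma_a+\kappa\Sigma_b$ and $F'=\Sigma_b+\kappa\Sigma_a$. On their common range, let
$$A=F^{-1/2}(F^{1/2}F'F^{1/2})^{1/2}F^{-1/2},$$
and extend $A$ by the identity on the orthogonal complement. Then $AFA=F'\preceq F/\kappa$. Hence $F^{1/2}AF^{-1/2}$, which is similar to $A$ on that range, has norm at most $2/\eta$. Since $A$ is symmetric, $\|A\|\le2/\eta$. Likewise $\|A^{-1}\|\le2/\eta$. Also,
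$$\operatorname{tr}(A\Sigma_aA\Sigma_a)\le\operatorname{tr}(F'\Sigma_a)\le u+\kappa,\qquad\operatorname{tr}(A^{-1}\Sigma_bA^{-1}\Sigma_b)\le u+\kappa.$$

For $0<t\le\tau+1$, apply Lemma 3 to cluster $a$ with $B=tA$ and the set $\mathcal T_{ab}$. Apply it to cluster $b$ with $B=tA^{-1}$ and the set $\mathcal T_{ba}$. Denote the resulting objects by $\Psi_a,\mathcal C_a,\mathcal D_a$ and $\Psi_b,\mathcal C_b,\mathcal D_b$. Let $J$ be the unitary operator that multiplies degree $k$ by $(w/t)^k$. Then $W_w^{ab}(x,y)=(J\Psi_a(x))^T\Psi_b(y)$, and
$$\|\mathcal D_a\|_F^2+\|\mathcal D_b\|_F^2\le C\delta e^{(u+\kappa)t^2},\qquad\mathbb E'|W_w^{ab}|^2\le\|\mathcal C_a\|_F\|\mathcal C_b\|_F\le Ce^{(u+\kappa)t^2}.\tag{9}$$

*Step 3: tails and part a).* Directly from the definition,
$$|\phi_w|^2e^{\pm\eta\zeta}\le Ce^{2\eta t}|\phi_{w\pm\eta/2}|^2.$$
Since $e^{-\eta R}=N^{-4}\le\delta$, equations (8) and (9) give, for $t\le\tau$,
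$$\mathbb E'\big[|\phi_w|^21_{|\zeta|>R}\big]\le C\delta\,e^{(u+\kappa)t^2+4\eta t}.\tag{10}$$

Taking $w=0$ shows that the second case in the definition of $\tilde p_{x,y}$ has probability at most $C\delta$. In the first case, $|v_{ab}-q|\le\eta^2/4$. The Gaussian formula for Hellinger distance then gives
$$\mathrm{Hel}^2(p_{x,y},\tilde p_{x,y})\le C\frac{(\langle m_b,x\rangle+\langle m_a,y\rangle)^2}{\eta^2}+C\frac{(v_{ab}-q)^2}{\eta^4}.$$
By (P) and (5), the expectation is at most $C\varepsilon/\eta^4\le C\delta$. This proves a).

*Step 4: the Bargmann transform.* Let $\gamma(dw)=(V/\pi)e^{-V|w|^2}d^2w$. The map
$$g\mapsto\int g(Y)\,e^{w(Y-\nu_{ab})-w^2V/2}\,dp_{ab}(Y)$$
sends $\mathrm{He}_k((Y-\nu_{ab})/\sqrt V)$ to $(\sqrt Vw)^k$. It is therefore an isometry from $L^2(p_{ab})$ into $L^2(\gamma)$.

On $\mathcal T_{ab}\times\mathcal T_{ba}$, the image of $g_{x,y}-1$ is $(\phi_w-1)1_{|\zeta|\le R}$. Elsewhere it is zero. On this product set, define $e_w$ by
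$$(\phi_w-1)1_{|\zeta|\le R}=(W_w^{ab}-1)1_{t\le\tau}+e_w.\tag{11}$$
Since $V\le3$ and $V-u-\kappa\ge3\eta^2/4$,
$$\int e^{(u+\kappa)t^2+4\eta t}\,d\gamma\le C/\eta^2.\tag{12}$$

For $t\le\tau$, we have $e_w=(\phi_w-W_w^{ab})-(\phi_w-1)1_{|\zeta|>R}$. By (8)–(10), $\mathbb E'|e_w|^2$ is at most $C\delta$ times the integrand in (12).

For $t>\tau=16R/\eta^2$, we have
$$|e_w|^2\le4e^{2Rt+(u+\eta^2/8)t^2}\le4e^{(u+\kappa)t^2}.$$
This region contributes at most $C\eta^{-2}e^{-3\eta^2\tau^2/4}\le C\delta/\eta^2$. Altogether,
$$\int\mathbb E'|e_w|^2\,d\gamma\le C\delta/\eta^2.\tag{13}$$

By the isometry and (11), $K_{ab}\preceq2K^{(1)}+2K^{(2)}$. Here $K^{(1)}$ and $K^{(2)}$ are the Gram kernels of the two terms on the right of (11), viewed as functions of $(y,w)$ on $\mathcal T_{ba}\times\mathbb C$. Equation (13) bounds the integrated diagonal of $K^{(2)}$.

*Step 5: splitting $K^{(1)}$.* A superscript $\circ$ denotes restriction to degrees $k\ge1$. Then
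$$K^{(1)}(x,x')=\int_{t\le\tau}\Psi_a^\circ(x)^TJ\mathcal C_b^\circ J^*\Psi_a^\circ(x')\,d\gamma.$$
Let $\Lambda$ multiply degree $k\ge1$ by $(2t\lambda/\eta)^k$. It commutes with $J$, and it dominates the Gaussian parts of both $\mathcal C_a^\circ$ and $\mathcal C_b^\circ$. Let $\mathcal E$ be the positive part of the compact self-adjoint operator $\mathcal D_b^\circ-\Lambda$. Then
$$\mathcal C_b^\circ\preceq2\Lambda+\mathcal E.$$

Suppose that $e$ is a unit eigenvector of $\mathcal E$ with eigenvalue $\vartheta>0$. Then $\vartheta+\langle e,\Lambda e\rangle=\langle e,\mathcal D_b^\circ e\rangle$. Squaring and summing over an orthonormal eigenbasis gives
$$\|\mathcal E\|_F^2+2\operatorname{tr}(\mathcal E\Lambda)\le\|\mathcal D_b\|_F^2.$$
Consequently, by (9),
$$\operatorname{tr}(J\mathcal EJ^*\mathcal C_a^\circ)\le\operatorname{tr}(\mathcal E\Lambda)+\|\mathcal E\|_F\|\mathcal D_a\|_F\le C\delta e^{(u+\kappa)t^2}.$$
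By (12), the contribution of $\mathcal E$ is a PSD kernel $K^{(3)}$ whose integrated diagonal is at most $C\delta/\eta^2$.

For the contribution of $2\Lambda$, use $A\preceq(2/\eta)I$ and $\int_{t\le\tau}t^{2k}d\gamma\le\tau^{2k-2}/\eta^2$. In the PSD order, it is at most
$$2\sum_{k\ge1}\Big(\frac{4\lambda}{\eta^2}\Big)^k\frac{\tau^{2k-2}}{\eta^2}\,\frac{\langle H_k^a(x),H_k^a(x')\rangle}{k!}=\frac\alpha2\,(W_\beta^{aa}-1).$$
Taking $\Omega_{ab}=2\operatorname{Re}(K^{(2)}+K^{(3)})$ proves b). ∎

### Completion of the proof

Row $i$ of the array is $(Y_{ij})_{j<i}$. With $a=z_i$, define
$$s_i(x)=\sum_{j<i}\Omega_{az_j}(x,x),\qquad\mathcal G_i=\Big\{x\in\mathcal T_{aa}\cap\bigcap_{j<i}\mathcal T_{az_j}:\ s_i(x)\le1\Big\}.$$
By Lemma 4 and Markov's inequality,
$$\mu_a(\mathcal G_i^c)+\int_{\mathcal G_i}s_i\,d\mu_a\le CN\delta/\eta^2.\tag{14}$$

Define a law $\tilde P$ as follows. Draw the centred points $\xi_1,\dots,\xi_N$. Given them, draw the entries independently. For $j<i$, the entry $Y_{ij}$ has law $\tilde p_{\xi_i,\xi_j}$ if $\xi_i\in\mathcal G_i$, and law $p_{z_iz_j}$ otherwise.

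The quantity $\mathrm{Hel}^2$ is jointly convex, subadditive over products, and at most 1. Hence Lemma 4a) and (14) give
$$\mathrm{TV}(P_z,\tilde P)^2\le2\,\mathrm{Hel}^2(P_z,\tilde P)\le2\sum_i\mu_{z_i}(\mathcal G_i^c)+CN^2\delta\le CN^2\delta/\eta^2.\tag{15}$$

It remains to compare $\tilde P$ with $Q_z$. Given $\xi_1,\dots,\xi_{i-1}$, row $i$ is independent of the earlier rows. Its density relative to its law under $Q_z$ is
$$1+\int_{\mathcal G_i}\Big(\prod_{j<i}g_{x,\xi_j}-1\Big)d\mu_a(x).$$
The chain rule, convexity of relative entropy, and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\tilde P\|Q_z)\le\sum_i\chi_i,\qquad\chi_i=\iint_{\mathcal G_i^2}\Big[\prod_{j<i}(1+K_{az_j})-1\Big]d\mu_a\,d\mu_a.\tag{16}$$

Put $\mathcal T=\mathcal T_{aa}$. On $\mathcal T^2$, define the pointwise powers $\Phi_k=(1-\alpha+\alpha W_\beta^{aa})^k$. By the Schur product theorem, $\Phi_k-1$ is PSD. We claim that
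$$(\Phi_k-1)[1_{\mathcal T},1_{\mathcal T}]\le C\big(N\delta+N^2/(\eta^8r)\big)\qquad(k\le2N).\tag{17}$$

Indeed, (8) gives $\log W_s^{aa}=s\zeta+O(s^2)$ on $\mathcal T^2$ for $0\le s\le1$. Since $2N\beta\le1$, it follows that
$$(W_\beta^{aa})^j\le(1+Cj^2\beta^2)\,W_{j\beta}^{aa}\qquad(0\le j\le2N).$$
Lemma 2 gives $W_{j\beta}^{aa}[1_{\mathcal T},1_{\mathcal T}]\le\mu_a(\mathcal T)^2+C\delta$. Now average over $j\sim\mathrm{Binomial}(k,\alpha)$. We have $\mathbb Ej^2\le k^2\alpha^2+k\alpha$, $\alpha\beta=16\lambda/\eta^4$ and $\beta^2\le\delta$. This proves (17).

By Lemma 4b) and the Schur product theorem, replacing each factor in (16) by $\Phi_1+\Omega_{az_j}$ can only increase the integral. Pointwise, $\Phi_1\ge1/2$ and $2|\Omega(x,x')|\le\Omega(x,x)+\Omega(x',x')$. Thus
$$\Big|\prod_{j<i}(\Phi_1+\Omega_{az_j})(x,x')\Big|\le\Phi_{i-1}(x,x')\,e^{s_i(x)+s_i(x')}.$$
With $f=1_{\mathcal G_i}e^{s_i}$, we obtain
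$$\chi_i\le(\mathbb Ef)^2-\mu_a(\mathcal G_i)^2+(\Phi_{i-1}-1)[f,f].$$

Let $g=f-1_{\mathcal T}$. By (14), both $(\mathbb Ef)^2-\mu_a(\mathcal G_i)^2$ and $\mathbb Eg^2$ are at most $CN\delta/\eta^2$. By (17) with $k=2(i-1)$, the kernel $\Phi_{i-1}$ has bounded $L^2$ norm on $\mathcal T^2$. Therefore $(\Phi_{i-1}-1)[g,g]\le C\,\mathbb Eg^2$. Since $\Phi_{i-1}-1$ is PSD,
$$(\Phi_{i-1}-1)[f,f]\le2(\Phi_{i-1}-1)[1_{\mathcal T},1_{\mathcal T}]+C\,\mathbb Eg^2.$$

Combining these bounds with (17) gives
$$\chi_i\le C\Big(\frac{N\delta}{\eta^2}+\frac{N^2}{\eta^8r}\Big).$$
Summing over $i$, applying Pinsker's inequality, and using (15) proves (2). ∎

## Appendix C: Proof of Theorem 2

*Part a).* Take the uniform law on the unit sphere of $\mathbb R^r$. It satisfies Assumption 1 with $\varepsilon=0$. Scale so that $\sigma=1$, and write $Z_{ij}=\langle x_i,x_j\rangle$. As in [11], use the triangle statistic $\sum_{i<j<k}Y_{ij}Y_{jk}Y_{ik}$.

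Under $Q_z$ it has mean zero and variance $O(N^3)$. Under $P_z$ we have $\mathbb E[Y_{13}Y_{23}\mid x_1,x_2]=Z_{12}/\sqrt r$. So the mean is $\binom N3/\sqrt r$, and two triangles sharing an edge have covariance $O(1/r)$. Triangles sharing at most one vertex are uncorrelated, by rotation invariance. The variance is therefore $O(N^3+N^4/r)$. Chebyshev's inequality separates the two laws when $N^3/r\to\infty$.

*Part b).* Let $U,U'$ be uniform on the unit sphere of $\mathbb R^r$, and let $\chi$ be Bernoulli$(p)$, all independent. Put
$$X=r^{1/4}\big(U,\ S^{-1/2}\chi U'\big).$$
The inner product of two copies is $Z_0+\chi\chi'Z_1/S$, where $Z_0,Z_1$ are independent spherical coordinates scaled to variance one. Thus $\sigma^2=1+p^2/S^2$ and $\|\Sigma\|=r^{-1/2}$. For $0\le t\le S$, the moment generating function is at most $(1+p^2)e^{t^2/2}$. The conditional mean is zero and the conditional variance is $1+\chi p/S^2$. So Assumption 1 holds with $\varepsilon=p^2$.

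Take $p=C_2S^4\log N/N$, so that $\varepsilon=O(N^{-2}\log^{18}N)$. For fixed $N$ and $r\to\infty$, the central limit theorem and the added noise give convergence of $Y$ in total variation. In the limit, the entries are independent Gaussians given the $\chi_i$, and the variance is larger by $S^{-2}$ when $\chi_i=\chi_j=1$. Choose any $r$ so large that the distance to this limit is $o(1)$.

Put $k=\lfloor pN/2\rfloor$. Test whether some set of $k$ points has an average of $Y_{ij}^2$ that exceeds its mean under $Q_z$ by $1/(2S^2)$. Under $P_z$, at least $k$ points have $\chi_i=1$ with high probability, and the first $k$ of them pass the test by Chebyshev's inequality. Under $Q_z$, Bernstein's inequality bounds the probability by $N^k\exp(-k^2/(CS^4))$. This tends to zero when $C_2$ is large. ∎
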